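# Spurious Persistence in High-Dimensional Low-Rank ARMA Models: The Whittle Likelihood with One Decay Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable ARMA models describe the memory of a large system by a few decay rates. We study the Whittle likelihood of the model with one decay rate $\lambda\in[0,1]$, fixed rank and unrestricted innovation covariance, when the dimension $N$ and sample size $T$ satisfy $N/T\to c\in(0,1/2)$. The data are an invertible mixture of Gaussian white noise and an independent stationary signal whose dimension and law are fixed. We find the limit of the whole profile likelihood. At each $\lambda>0$, it depends on the population canonical correlations at a strictly smaller rate. Consequently, the likelihood estimator is inconsistent at every true rate $\lambda_0\in(0,1)$. If $\lambda_0\ge 1-2c$, it equals one exactly with probability tending to one. Under white noise, we prove a Tracy–Widom law with explicit constants for the largest canonical correlation at every rate. The same law holds for the rank-one likelihood ratio statistic maximized over the unidentified rate.

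*MSC2020 subject classifications*: Primary 62M10; secondary 60B20, 62H15.

## 1 Introduction

Let an $N$-dimensional series depend on its past through a geometric distributed lag:
$$y_t=Gz_t(\lambda)+\varepsilon_t,\qquad z_t(\lambda)=\sum_{j\ge1}\lambda^{j-1}y_{t-j},\qquad \operatorname{rank}(G)\le\mathcal R.\tag{1.1}$$
Equivalently, $y_t=(\lambda I+G)y_{t-1}+\varepsilon_t-\lambda\varepsilon_{t-1}$. Up to a rescaling of $G$, this is the scalable ARMA (SARMA) model of orders $(0,1,0)$ of Huang, Li and Zheng (2024). They select these orders for both of their datasets, and they read the fitted $\lambda$ as the persistence of volatility.

Their error bound for rank-constrained least squares has order $\sqrt{N/T}$. It assumes that the fitted rate is already near the truth, and they leave inference open. Lin et al. (2024) develop quasi-likelihood theory for SARMA models in fixed dimension. Two questions remain when $N$ is comparable to $T$. Does the fitted rate measure the true persistence? How can the presence of dynamics be tested, given that $\lambda$ is unidentified when $G=0$?

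In fixed dimension, the second question leads to suprema of chi-squared processes (Davies, 1977; Hannan, 1982; Andrews and Ploberger, 1996). For the first, the known danger is that an estimated moving average root can pile up on the unit circle. Asymptotically, this concerns true roots on or very near the circle (Sargan and Bhargava, 1983; Davis and Dunsmuir, 1996).

This paper answers both questions for the Whittle likelihood with unrestricted covariance, when $N/T\to c\in(0,1/2)$. We assume Gaussian noise and a signal of fixed dimension and law.

1. **Null law.** Under white noise, the largest canonical correlation between $y_t$ and $z_t(\lambda)$ has a Tracy–Widom limit along every sequence of rates in $[0,1]$.
2. **Limit of the likelihood.** With a signal, each leading canonical correlation has an explicit limit. It involves the population at a shifted rate $\mu\le(1-c)\lambda$.
3. **Spurious persistence.** If (1.1) holds with $\lambda_0\in(0,1)$, the estimator asymptotically exceeds $\lambda_0$ by at least an explicit amount that does not depend on $G$. If $\lambda_0\ge1-2c$, then $\mathbb P(\widehat\lambda=1)\to1$. With ten observations per series, this covers every true rate from $0.8$ upward.
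4. **Testing.** Under white noise, the rank-one likelihood ratio statistic, maximized over $\lambda$, has a Tracy–Widom limit.

The closest results concern independent samples or the endpoint $\lambda=1$. For independent samples, Johnstone (2008) obtains the Tracy–Widom law and Bao et al. (2019) locate the outliers. At $\lambda=1$, model (1.1) is an error correction model for the cumulated series. There Onatski and Wang (2018, 2019) find the limiting spectrum and its edge, and Bykhovskaya and Gorin (2022) prove the Tracy–Widom law through an exact Jacobi ensemble. We borrow from the last paper the replacement of the lag operator by a Haar orthogonal matrix.

For $0<\lambda<1$, we derive an exact recursion in the sample size that takes the place of the Jacobi identity. To our knowledge, the limits for these rates are new, as are the conclusions about an estimated rate.

Section 2 defines the estimator and the assumptions. Section 3 states the results, Section 4 illustrates their size, and Section 5 concludes. All proofs are in the supplement.

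### 1.1 Notations

A prime denotes the transpose of a matrix or the derivative of a scalar function. We write $\|\cdot\|$ for the operator norm, $\sigma_{\min}$ for the smallest singular value, and $A-a$ for $A-aI$. For a square matrix of any size, $\tau(A)=N^{-1}\operatorname{tr}A$. The law $W_N(j)$ is the standard Wishart law with $j$ degrees of freedom, and $F_1$ is the GOE Tracy–Widom distribution. "With probability approaching one" is abbreviated to w.p.a.1. Throughout, $n=T-1$ and $m=n-N$.

## 2 Model and likelihood

### 2.1 Rank-constrained likelihood estimator

Let $Y$ be the demeaned $T\times N$ data matrix. Let $U$ be the cyclic lag operator, $(Ua)_t=a_{t-1}$, on the $n$-dimensional space of vectors with mean zero. On this space, $Z_\lambda=(U'-\lambda)^{-1}Y$ is defined for all $\lambda\in[0,1]$. Its rows are the circular versions of $z_t(\lambda)'$. The Whittle log-likelihood over the nonzero Fourier frequencies is
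$$-\frac n2\log\det\Sigma-\frac12\operatorname{tr}\{\Sigma^{-1}(Y-Z_\lambda G')'(Y-Z_\lambda G')\}.$$

Let $r_1(\lambda)\ge\dots\ge r_N(\lambda)$ be the canonical correlations between $Y$ and $Z_\lambda$, and put $\phi_i=r_i^2/(1-r_i^2)$. Maximize over $\Sigma$ and over $G$ of rank at most $\mathcal R$. By Anderson (1951), twice the log-likelihood ratio against $G=0$ is $n\ell(\lambda)$, where
$$\ell(\lambda)=\sum_{i=1}^{\mathcal R}\log\{1+\phi_i(\lambda)\}.$$
For fixed $\mathcal R\geq1$ and $\bar\lambda\in(0,1]$, let $\widehat\lambda$ be any maximizer of $\ell$ on $[0,\bar\lambda]$.

### 2.2 Assumptions

**Assumption 1 (Dimension).** $N/T\to c\in(0,1/2)$.

**Assumption 2 (Finite-dimensional dynamics).** $y_t=a_T+\Theta_T(\xi_t',e_t')'$, with $a_T$ and $\Theta_T$ deterministic and $\Theta_T$ invertible. The $e_t$ are i.i.d. $N(0,I_{N-q})$ and independent of $\{\xi_t\}$. The $q$-dimensional process $\{\xi_t\}$ is stationary and ergodic, with mean zero, finite variance and a nonsingular one-step linear prediction error covariance. Neither $q$ nor the law of $\{\xi_t\}$ depends on $T$.

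The case $q=0$ is Gaussian white noise with arbitrary mean and nonsingular covariance. A stationary Gaussian SARMA process of any orders has this form, with $q$ at most the sum of its response and predictor ranks. To see this, whiten the innovations and rotate both loading spaces into the first $q$ coordinates. The assumption holds this reduced system fixed, but places no bound on the condition number of $\Theta_T$. The restriction on $c$ is natural, since $r_1=1$ whenever $2N>n$.

## 3 High-dimensional theory

### 3.1 Null distribution

Put $k=(1-c)/c>1$. For a given $\lambda$, define the following functions of an auxiliary variable $b$:
$$h=\lambda^2b+(1-\lambda^2)k,\qquad x(b)=\frac{h(1+b)^2}{(k-b)(bh-1)},\qquad \psi(b)=\frac{bh-1}{1+h}.\tag{3.1}$$
Let $b_0$ be the positive root of $bh=1$. On $(b_0,k)$, the function $\psi$ has positive derivative and rises from $0$ to $k-1$. With $w=1/(1+b)$,
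$$\frac1x=\{(k+1)w-1\}\Big\{1-w-\frac{w^2}{\lambda^2(1-w)+(1-\lambda^2)kw}\Big\}.$$
Both factors are positive, the first is linear in $w$, and the second is concave. Hence $\log x$ has positive second derivative in $w$. Since $x$ diverges at both ends, it has a unique critical point $b_+$, which is a nondegenerate minimum. Set
$$x_+=x(b_+),\qquad \varsigma=\Big\{\frac{x''(b_+)}{2x_+\psi'(b_+)^2}\Big\}^{1/3}.$$

**Theorem 1 (Tracy–Widom law at every rate).** Let Assumptions 1 and 2 hold with $q=0$, and let $\lambda_T\in[0,1]$ be any deterministic sequence. Evaluate $x_+$ and $\varsigma$ at $\lambda=\lambda_T$ and $k=m/N$. Then
$$N^{2/3}\,\frac{\log\phi_1(\lambda_T)-\log x_+}{\varsigma}\ \Rightarrow\ F_1 .$$

**Remark 1.** At $\lambda=0$, we have $x_+/(1+x_+)=4c(1-c)$, the edge for independent samples. At $\lambda=1$, we recover the largest-root limit of Bykhovskaya and Gorin (2022). Section S4 shows that $x_+$ is strictly increasing in $\lambda$. For any fixed $\lambda>0$, critical values for independent samples therefore reject a true null w.p.a.1.

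### 3.2 Limit of the profile likelihood

For $\mu\in[0,1)$, let $\rho_1(\mu)\ge\dots\ge\rho_q(\mu)$ be the population canonical correlations between $\xi_t$ and $\sum_{j\ge1}\mu^{j-1}\xi_{t-j}$. Put $\rho_i=0$ for $i>q$. Define
$$\mu(b)=\lambda\,\frac{k-b}{1+k},\qquad s_*(b)=\frac{1-\mu(b)^2}{bh-\mu(b)^2},$$
$$\mathcal S_i(\lambda)=\{b\in(b_0,b_+):\rho_i^2(\mu(b))>s_*(b)\},\qquad b_i=\inf\big(\mathcal S_i(\lambda)\cup\{b_+\}\big),\quad i\geq 1.$$

**Theorem 2 (Shift of the decay rate).** Under Assumptions 1 and 2, for every fixed $i\ge1$, $\phi_i(\lambda)\to x(b_i)$ in probability, uniformly over $\lambda\in[0,1]$. The limit is finite and continuous in $\lambda$.

Thus $\phi_i$ separates from the noise exactly when $\mathcal S_i(\lambda)$ is nonempty. Its location is then determined by the equation $\rho_i^2(\mu(b))=s_*(b)$. The theorem does not require (1.1) to be correctly specified.

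**Remark 2.** At $\lambda=0$ there is no shift. The threshold is $\rho_i^2>c/(1-c)$, and above it $r_i\to(1-c)\rho_i+c/\rho_i$. These match the formulas of Bao et al. (2019) for independent samples.

### 3.3 Estimation of the decay rate

For $\lambda_0\ge1-2c$, put $\Lambda(\lambda_0)=1$. For $0<\lambda_0<1-2c$, let $\Lambda(\lambda_0)$ be the root in $(0,1)$ of
$$\Lambda+\frac1\Lambda=\frac1{1-c}\Big(\lambda_0+\frac{1-2c}{\lambda_0}\Big).\tag{3.2}$$
This root exceeds $\lambda_0/(1-c)$.

**Theorem 3 (Inconsistency and pile-up).** Let Assumptions 1 and 2 hold. Suppose that $\xi_t=G_0\sum_{j\ge1}\lambda_0^{j-1}\xi_{t-j}+\varepsilon_t$, where $\lambda_0\in(0,1)$ and $\varepsilon_t$ is uncorrelated with the past of $\xi_t$. For every fixed fitted rank $\mathcal R$:

(i) if $\bar\lambda\le\Lambda(\lambda_0)$, then $\mathbb P(\widehat\lambda=\bar\lambda)\to1$;

(ii) if $\bar\lambda>\Lambda(\lambda_0)$, then $\widehat\lambda\ge\Lambda(\lambda_0)-o_p(1)$.

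In particular, for $\bar\lambda=1$ the estimator is inconsistent at every $\lambda_0\in(0,1)$, and $\mathbb P(\widehat\lambda=1)\to1$ whenever $\lambda_0\ge1-2c$.

The bound does not involve $G_0$ or $\mathcal R$. Knowing the true rank does not remove the bias, and neither does a stronger fixed signal. The condition $\lambda_0\ge1-2c$ is sufficient for pile-up; we do not claim that it is necessary.

### 3.4 Likelihood ratio test

**Theorem 4 (Test with an unidentified rate).** Let Assumptions 1 and 2 hold with $q=0$. Then $\mathbb P(\widehat\lambda=\bar\lambda)\to1$. If $\mathcal R=1$, then, with $x_+$ and $\varsigma$ evaluated at $\lambda=\bar\lambda$ and $k=m/N$,
$$N^{2/3}\,\frac{1+x_+}{\varsigma x_+}\Big\{\max_{0\le\lambda\le\bar\lambda}\ell(\lambda)-\log(1+x_+)\Big\}\ \Rightarrow\ F_1 .$$

The limit has no nuisance parameters. By Theorem 2, the resulting test is consistent whenever the limit of $\phi_1(\lambda)$ exceeds this $x_+$ for some $\lambda\le\bar\lambda$. For $\bar\lambda=1$ and under the null, the statistic coincides w.p.a.1, up to sign, with the modified Johansen statistic of Bykhovskaya and Gorin (2022) for the cumulated series.

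## 4 A numerical illustration

For $c=0.1$, the lower bound in Theorem 3 takes these values.

| True rate $\lambda_0$ | 0.3 | 0.5 | 0.7 | 0.8 or more |
|---|---|---|---|---|
| $\Lambda(\lambda_0)$ | 0.338 | 0.566 | 0.804 | 1 |

The volatility data of Huang, Li and Zheng (2024) have $N=46$ and $T=495$, and their fitted rate is $0.872$. At this ratio, $\Lambda(0.760)\approx0.872$. In our setting, lag weights with a half-life of about 2.5 days thus produce an estimated half-life of about 5 days or more. Their estimate is based on least squares, which our theorems do not cover. The calculation shows only that the effect is substantial at such dimensions.

## 5 Conclusion and discussion

When $N$ is proportional to $T$, estimating the loadings changes the rate that the Whittle likelihood measures. This is an incidental parameter effect in the sense of Neyman and Scott (1948). It can move a root lying well inside the invertible region onto the boundary. It also simplifies testing, because under the null the unidentified rate is driven to a known point.

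Our results are restricted to one fitted rate, circular lags, Gaussian noise and a signal of fixed dimension and law. Several fitted rates, signals whose strength grows with $N$, and tests of a nonzero rank require further work.

---

# Supplementary Material

## S1 Notations and main idea

Let $V$ and $E$ be orthonormal bases, of sizes $n\times N$ and $n\times m$, of the column space of $Y$ and its orthogonal complement. The orthogonal complement of the column space of $Z_\lambda$ is the range of $(U-\lambda)E$. Hence the $r_i^2$ are the eigenvalues of
$$C(\lambda)=V'\Pi_\lambda V,$$
where $I-\Pi_\lambda$ projects onto the range of $(U-\lambda)E$. This description stays well conditioned at $\lambda=1$.

Put
$$D=E'UE,\qquad H(x)=(D-\lambda)'(D-\lambda)-x(I-D'D),\qquad \widehat\psi(x)=\frac1N\sum_{i=1}^N\frac{\phi_i}{x-\phi_i}.$$
Two subspaces of equal dimension have the same nonzero principal angles as their complements. Therefore the eigenvalues of $H(x)$ relative to $E'(U-\lambda)'(U-\lambda)E$ are
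$$1\ \ (m-N\text{ times}),\qquad \frac{\phi_i-x}{1+\phi_i}\ \ (1\le i\le N).\tag{S1}$$

In the *Haar model of dimension $n$*, the matrix $U$ is Haar orthogonal and $(V,E)=I_n$. Only the uniform frame $UE$ enters, so we may condition on either sign of $\det U$. The Haar model of dimension $m$ is defined in the same way, with the same $N$.

We use three standard tools.

**(T1) Edge fluctuations** (Fan and Johnstone, 2022, Section 2). Let $X$ be $n\times N$ with i.i.d. $N(0,1/N)$ entries, where $n\asymp N$. Let $t_1,\dots,t_n$ be bounded real numbers, and put
$$f(v)=-\frac1v+\frac1N\sum_{j}\frac{t_j}{1+t_jv}.$$
Suppose that the largest negative critical point $v_*$ of $f$ is bounded and is bounded away from every $-1/t_j$. Suppose also that $f''(v_*)$ is bounded below by a positive constant. Then, uniformly under these bounds,
$$N^{2/3}\{2/f''(v_*)\}^{1/3}\big[\lambda_{\max}\{X'\operatorname{diag}(t_j)X\}-f(v_*)\big]\Rightarrow F_1 .$$

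**(T2) Strong convergence** (Fan, Sun and Wang, 2021, Section 4.2). Independent GOE matrices, together with strongly convergent deterministic matrices, converge strongly. That is, normalized traces and norms of polynomials converge to those of the free limit.

Independent Gaussian matrices of proportional sizes are off-diagonal blocks of a GOE matrix. The coordinate maps between the blocks generate a fixed finite-dimensional algebra and converge strongly. Now build a positive semidefinite matrix from such normalized Gaussian matrices and coordinate maps, using sums, products, transposes, square roots, and inverses that are bounded w.p.a.1. By polynomial approximation, its spectral distribution has a deterministic limit, and its norm converges in probability to the right endpoint of that limit.

**(T3) Concentration and integration by parts** (see Meckes, 2019, Chapter 5, for the concentration inequalities). Let $F$ be a uniform orthonormal frame with fewer than $n$ columns. Let $H$ be a fixed polynomial in blocks of $F$, their transposes and bounded deterministic matrices. Suppose that $\sigma_{\min}(H)\ge3\delta$ with probability at least $1/2$. Then concentration gives $\sigma_{\min}(H)\ge2\delta$ outside an exponentially small event.

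All expectations below carry a Lipschitz cutoff that is one for $\sigma_{\min}(H)\ge2\delta$ and zero for $\sigma_{\min}(H)\le\delta$. Its derivatives contribute exponentially small terms. Let $M$ be a fixed product of the above matrices and $H^{-1}$. The Poincaré inequality gives variance $O(N^{-2})$ for $\tau(M)$, and variance $O(N^{-1})$ for a bilinear form of $M$ in fixed unit vectors. By invariance, derivatives along $F\mapsto e^{t\mathsf A}F$ have mean zero for every skew-symmetric $\mathsf A$.

In particular, split $F$ into $N$ upper rows $F^{u}$ and $m$ lower rows $F^{l}$. Use the variation
$$\partial F^{l}=AF^{u},\qquad \partial F^{u}=-A'F^{l},$$
where $A$ is the $m\times N$ matrix with a single one in position $(i,j)$. Apply it to entry $(i,j)$ of an $m\times N$ matrix function, sum over $i,j$, and divide by $N^2$. A term $M_1AM_2$ contributes $\tau(M_1)\tau(M_2)$, and a term $M_1A'M_2$ contributes $O(1/N)$. The resulting sum of products of traces is therefore $O(1/N)$ in $L^1$.

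## S2 Proof of Theorem 1

By passing to subsequences, we may assume that $\lambda=\lambda_T$ converges. In this section and in Section S5, $k=m/N$. The theorem follows from four lemmas, proved in Section S5.

**Lemma S1 (Conditioning and coupling).** Under Assumptions 1 and 2, there is $\delta>0$ such that, w.p.a.1, $\sigma_{\min}\{(U-\lambda)E\}\ge\delta$ for all $\lambda\in[0,1]$. The same holds in the Haar models of dimensions $n$ and $m$. If $q=0$, the data can be coupled with the Haar model so that, in suitable bases, $D$ and $C(\lambda)$ change by $O_p(N^{-0.9})$ in norm.

**Lemma S2 (Null spectrum).** In the Haar model, the empirical law of the $\phi_i$ has a limit with right endpoint $\lim x_+$, and $\phi_1-x_+=o_p(1)$. Let $\mathcal I$ be a compact subinterval of the limiting interval $(b_0,b_+)$. For $b\in\mathcal I$ and $H=H(x(b))$,
$$\tau(H^{-1})=g(b)+o_p(1),\qquad \tau(DH^{-1})=\mu(b)g(b)+o_p(1),\qquad g(b)=\frac{(k-b)(1+k)}{(1+b)(1+h)}.$$
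Moreover, $\int_{\mathcal I}|\widehat\psi(x(b))-\psi(b)|\,db=O_p(1/N)$.

**Lemma S3 (Exact recursion).** Take the following independent matrices:

- $R=C(\lambda)^{1/2}$, from the Haar model of dimension $m$;
- $X$, an $N\times N$ standard Gaussian matrix;
- $W_1\sim W_N(n-1)$ and $W_2\sim W_N(m)$.

In the Haar model of dimension $n$, the vector $(\phi_1,\dots,\phi_N)$ has the law of the eigenvalues of $W_2^{-1}MM'$, where
$$M=\lambda RW_1^{1/2}+\sqrt{1-\lambda^2}\,X.$$

Write an independent $n\times N$ standard Gaussian matrix as $FW_3^{1/2}$, where $F$ is a uniform frame independent of $W_3\sim W_N(n)$. Its lower $m$ rows give $W_2=W_3^{1/2}JW_3^{1/2}$, with $J=(F^{l})'F^{l}$. The $\phi_i$ can therefore be realized as the eigenvalues of $J^{-1}K$, where
$$K=W_3^{-1/2}MM'W_3^{-1/2}$$
is independent of $J$. Define
$$\psi_K(\omega)=\tau\{K(\omega-K)^{-1}\},\qquad \omega(b)=x(b)\,\frac{k-1-\psi(b)}{k-\psi(b)},\qquad\omega_+=\omega(b_+)<x_+.$$
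Since $x'\le0$ and $\psi'>0$ on $(b_0,b_+]$, we have $\omega'<0$ there, including at $b_+$. Thus $\bar\psi=\psi\circ\omega^{-1}$ is analytic in a neighborhood of $[\omega_+,\infty)$.

**Lemma S4 (The matrix $K$).** There is $\delta>0$ such that $\|K\|\le\omega_+-2\delta$ w.p.a.1, and $\psi_K-\bar\psi=O_p(N^{-0.8})$ uniformly on the complex disc $|\omega-\omega_+|\le\delta$.

Now we prove the theorem. By Lemma S1, it suffices to treat the Haar model. We condition on $K$, in the spirit of the treatment of $F$ matrices by Han, Pan and Zhang (2016).

Fix $u\in\mathbb R$ and put $x=x_+\exp(u\varsigma N^{-2/3})$. When $\|K\|<x$,
$$\phi_1\le x\iff I-J\preceq I-K/x\iff J(I-J)^{-1}\succeq K(x-K)^{-1}.$$
Let $X_1$ and $X_2$ be new independent standard Gaussian matrices of sizes $N\times N$ and $N\times m$. The matrices $J(I-J)^{-1}$ and $X_1^{-1}X_2X_2'(X_1')^{-1}$ are orthogonally invariant with the same eigenvalue law, so they have the same law. Hence
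$$\mathbb P(\phi_1\le x\mid K)=\mathbb P\{X_1K(x-K)^{-1}X_1'-X_2X_2'\preceq0\mid K\}.$$
This is the setting of (T1). The $t_j$ are the eigenvalues of $K(x-K)^{-1}$ and $m$ copies of $-1$, so
$$f(v)=-\frac1v+\frac{\psi_K\{x/(1-v)\}-k}{1-v}.$$

Let $\bar f(v,x)$ be the same expression with $\bar\psi$ in place of $\psi_K$, and put $v(b)=-1/\{k-1-\psi(b)\}$. Then $x(b)/\{1-v(b)\}=\omega(b)$, and $\bar f(v(b),x(b))=0$ identically.

Write $v_+=v(b_+)$, and note that $x'(b_+)=0$ and $v'=-v^2\psi'$. Differentiating the identity gives $\bar f_v=0$ at $(v_+,x_+)$. Wherever $\bar f=0$, direct differentiation gives $(1-v)\bar f_v=v^{-2}+x\bar f_x$. Together with a second differentiation of the identity, this yields
$$x_+\bar f_x=-v_+^{-2},\qquad \bar f_{vv}=2\varsigma^3v_+^{-6}\qquad\text{at }(v_+,x_+).$$
By Lemma S4 and Cauchy's estimates, $f$ has a local minimum $v_*=v_++O_p(N^{-2/3})$, with
$$f(v_*)=-u\varsigma v_+^{-2}N^{-2/3}+o_p(N^{-2/3}),\qquad \{f''(v_*)/2\}^{1/3}=\varsigma v_+^{-2}+o_p(1).$$

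The negative poles of $f$ are at most $1-x/\|K\|$. By Lemma S4, they lie below $v_*$ by a fixed margin. On $[v_*,0)$, the function
$$v^2f'(v)=1-\frac1N\sum_j\Big(\frac{t_jv}{1+t_jv}\Big)^2$$
is strictly increasing. Thus $v_*$ is the largest negative critical point. All conditions of (T1) hold w.p.a.1, and $\mathbb P(\phi_1\le x\mid K)\to F_1(u)$ in probability. Taking expectations completes the proof. ∎

## S3 Proof of Theorem 2

Fix $\lambda$ and $b\in(b_0,b_+)$. Write $x$, $\mu$, $s_*$ for their values at $b$, and put $s=x/(1+x)$. We count the $\phi_i$ above $x$ by reducing to a matrix of fixed size, as is usual for finite-rank perturbations (Benaych-Georges and Nadakuditi, 2011).

**Step 1: Identities.** Since $k-h=\lambda^2(k-b)$, we have $(1+k)^2\mu^2=(k-b)(k-h)$. Expansion shows that
$$\begin{aligned}\nu&:=(1+b)(1+h)+(1+k)(bh-1)=h(1+b)^2+(k-b)(bh-1)\\&=b(1+h)^2+(k-h)(bh-1)=(1+k)^2(bh-\mu^2)/k.\end{aligned}$$
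In particular,
$$1-s_*=\frac{(1+k)^2(bh-1)}{k\nu},\qquad 1-s=\frac{k(k-b)}{(1+k)^2}(1-s_*).\tag{S2}$$
Define
$$\mathcal K=\begin{pmatrix}\sigma I&U-\zeta\\U'-\zeta&\sigma I\end{pmatrix},\qquad \zeta=\lambda(1-s),\qquad\sigma=\sqrt{s\{1-\lambda^2(1-s)\}}.$$
Define $\mathcal K_*$, $\zeta_*$ and $\sigma_*$ in the same way, with $(\mu,s_*)$ in place of $(\lambda,s)$. The identities above give
$$\zeta=\frac{k\zeta_*}{1+k},\qquad \sigma=\sqrt{bh}\,\frac{(1+b)(1+h)}\nu=\sqrt{bh}\,\Big\{1-\frac{k(1-s_*)}{1+k}\Big\},\qquad\sigma_*=\sqrt{bh}\,s_*.\tag{S3}$$

**Step 2: Counting.** Let $\mathcal E=I_2\otimes E$. The eigenvalues of $\mathcal E'\mathcal K\mathcal E$ are $\sigma$ plus or minus the singular values of $D-\zeta$. Also,
$$H(x)=(1+x)\{(D-\zeta)'(D-\zeta)-\sigma^2\}.$$
By (S1), $\mathcal E'\mathcal K\mathcal E$ therefore has $n-2N+\#\{i:\phi_i>x\}$ negative eigenvalues.

Define $E_0$ and $\mathcal E_0$ from the $N-q$ noise series alone. Then $E_0$ can be taken to be a uniform frame, independent of the demeaned signal matrix $\Xi$. By Lemmas S1 and S2, w.p.a.1 the matrix $\mathcal M=\mathcal E_0'\mathcal K\mathcal E_0$ has a bounded inverse and exactly $n-2N+2q$ negative eigenvalues. Put
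$$\mathcal P=\mathcal E_0\mathcal M^{-1}\mathcal E_0',\qquad \mathcal J=T^{-1}(I_2\otimes\Xi)'\mathcal P(I_2\otimes\Xi).$$
The form $\mathcal E'\mathcal K\mathcal E$ is the restriction of $\mathcal M$ to the kernel of $(I_2\otimes\Xi)'\mathcal E_0$. On the $\mathcal M$-orthogonal complement of this kernel, the form is represented by $T\mathcal J$. When $\mathcal J$ is nonsingular, the two subspaces are complementary and their inertias add. Hence
$$\#\{i:\phi_i>x\}=\text{the number of positive eigenvalues of }\mathcal J.\tag{S4}$$

**Step 3: The limit of $\mathcal P$.** Apply $\tau$ blockwise, and identify a $2\times2$ matrix with its Kronecker product with $I_n$. Block inversion of $\mathcal M$, Lemmas S1 and S2, and (S3) give
$$\tau(\mathcal P)\to\mathcal G:=(1+x)g(b)\begin{pmatrix}-\sigma&\mu-\zeta\\\mu-\zeta&-\sigma\end{pmatrix}=\frac{1+k}{bh-1}\begin{pmatrix}-\sqrt{bh}&\mu\\\mu&-\sqrt{bh}\end{pmatrix}.$$
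Using (S3) again, we obtain the identity responsible for the shift of the rate:
$$\mathcal K+\mathcal G^{-1}=\mathcal K-\frac{1-s_*}{1+k}\begin{pmatrix}\sqrt{bh}&\mu\\\mu&\sqrt{bh}\end{pmatrix}=\mathcal K_*.\tag{S5}$$

Along $E_0\mapsto e^{t\mathsf A}E_0$,
$$\partial\mathcal P=(I-\mathcal P\mathcal K)(I_2\otimes\mathsf A)\mathcal P-\mathcal P(I_2\otimes\mathsf A)(I-\mathcal K\mathcal P).$$
Let $\mathsf E_{ij}$ be the matrix units. Take $\mathsf A=\mathsf E_{ij}-\mathsf E_{ji}$, multiply on the left by $I_2\otimes\mathsf E_{ji}$, and sum over $i,j$. For $n\times n$ blocks,
$$\sum_{i,j}\mathsf E_{ji}M_1(\mathsf E_{ij}-\mathsf E_{ji})M_2=(\operatorname{tr}M_1)M_2-M_1'M_2.$$
Thus (T3) gives
$$\big\|\mathbb E\{\tau(I-\mathcal P\mathcal K)\mathcal P-\tau(\mathcal P)(I-\mathcal K\mathcal P)\}\big\|=O(1/N).$$
Here $\tau(I-\mathcal P\mathcal K)=(1-q/N)I_2$. It follows that $(I+\mathcal G\mathcal K)\mathbb E\mathcal P=\mathcal G+o(1)$. By (S5), $\mathcal K_*\mathbb E\mathcal P=I+o(1)$ in norm.

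Let $L=(U'-\mu)^{-1}$, which is bounded because $\mu<1$. Since
$$(U-\zeta_*)'(U-\zeta_*)-\sigma_*^2=(1-s_*)(U-\mu)'(U-\mu),$$
we have
$$\mathcal K_*^{-1}=-\frac1{1-s_*}\begin{pmatrix}\sigma_*L'L&-L-\mu s_*L'L\\-L'-\mu s_*L'L&\sigma_*L'L\end{pmatrix}.$$
Hence $\|\mathbb E\mathcal P-\mathcal K_*^{-1}\|\to0$.

**Step 4: The population problem.** Put $z_t=\sum_{j\ge1}\mu^{j-1}\xi_{t-j}$, $\Gamma_0=\operatorname{var}(\xi_t)$, $\Gamma=\mathbb E\xi_tz_t'$ and $\Omega=\operatorname{var}(z_t)\succ0$. Condition on $\Xi$ and use the bound on bilinear forms in (T3). The ergodic theorem, applied to the geometric series for $L$, then gives
$$-(1-s_*)\mathcal J\to\begin{pmatrix}\sigma_*\Omega&-\Gamma-\mu s_*\Omega\\-\Gamma'-\mu s_*\Omega&\sigma_*\Omega\end{pmatrix}.$$
The recursion $z_{t+1}=\xi_t+\mu z_t$ implies $\mu(\Gamma+\Gamma')=(1-\mu^2)\Omega-\Gamma_0$. The Schur complement of the lower right block is therefore
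$$\sigma_*^{-1}(s_*\Gamma_0-\Gamma\Omega^{-1}\Gamma').$$

The determinant of this matrix is analytic in $b$ on $[b_0,b_+]$. At $b_0$ we have $s_*=1$, and the matrix is positive definite by Assumption 2. Thus $b_i>b_0$, and the matrix is singular for only finitely many $b$. For every other $b$, (S4) shows that, w.p.a.1,
$$\#\{i:\phi_i>x(b)\}=\#\{i:\rho_i^2(\mu(b))>s_*(b)\}.$$

The signal changes the projections onto the columns of $Y$ and $Z_\lambda$ by rank at most $q$. The limiting spectrum is therefore that of Lemma S2, and $\phi_i\ge x_+-o_p(1)$. Since $x(b)$ decreases on $(b_0,b_+)$, we conclude that $\phi_i\to x(b_i)$.

By Lemma S1, the first two derivatives of $C(\lambda)$ are bounded on $[0,1]$ w.p.a.1. Hence the convergence of $r_i^2$ is uniform and its limit is continuous. This limit is below one at each point, so it is uniformly below one. The assertion for $\phi_i$ follows. ∎

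## S4 Proofs of Theorems 3 and 4

**Step 1: Each $\rho_i$ is nondecreasing on $[0,\lambda_0]$.** The process $w_t=\sum_{j\ge0}\lambda_0^j\xi_{t-j}$ satisfies $w_t=Aw_{t-1}+\varepsilon_t$, with $A=\lambda_0I+G_0$. Change coordinates so that $\operatorname{var}(w_t)=I$. Then $\|A\|<1$.

The backward innovations $\tilde\varepsilon_t=w_t-A'w_{t+1}$ are white with covariance $I-A'A$. They are uncorrelated with $w_{t+j}$ for $j\ge1$. Substitution gives
$$(I-\mu A')\sum_{j\ge0}\mu^j\xi_{t-j}=(I-\lambda_0A')w_t-(\lambda_0-\mu)\sum_{j\ge1}\mu^{j-1}\tilde\varepsilon_{t-j}.$$
Up to an invertible transformation, the lag sum is thus $w_t$ plus uncorrelated noise. The noise covariance is a fixed matrix times $(\lambda_0-\mu)^2/(1-\mu^2)$, and this factor decreases on $[0,\lambda_0]$. The covariance of the projection of $w_t$ on the lag sum therefore increases in the positive semidefinite order. Since $\xi_{t+1}=G_0w_t+\varepsilon_{t+1}$, the same holds for $\xi_{t+1}$. This proves the claim.

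**Step 2: The range of the shift.** For $b>b_0$, we have $\mu(b)\le\mu_0:=\mu(b_0)$. At $b_0$, $h=1/b_0$, so
$$\lambda^2=\frac{k-1/b_0}{k-b_0},\qquad(1+k)^2\mu_0^2=k^2+1-k(b_0+1/b_0).$$
As $\lambda$ increases from $0$ to $1$, $b_0$ increases from $1/k$ to $1$, and $\mu_0$ increases from $0$ to $1-2c$. Moreover,
$$(1+k)\mu_0(\lambda+1/\lambda)=2k-b_0-1/b_0.$$
Eliminating $b_0$ gives (3.2), with $(\lambda,\mu_0)$ in place of $(\Lambda,\lambda_0)$. Consequently, $\mu(b)\le\lambda_0$ whenever $\lambda\le\Lambda(\lambda_0)$. The inequality stated after (3.2) follows from $\mu_0<(1-c)\lambda$ for $\lambda>0$.

**Step 3: The limiting likelihood increases.** By (S2), $s_*$ depends on $(b,h)$ only through
$$\frac{bh-1}{(1+b)(1+h)}=1-\frac1{1+b}-\frac1{1+h}.$$
Along a level curve of $s_*$, we thus have $bh>1$ and $dh/db=-(1+h)^2/(1+b)^2$. Using $\lambda^2=(k-h)/(k-b)$ and (S2), we find along this curve
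$$\frac{d\lambda^2}{db}=\frac{\lambda^2+(1+h)^2/(1+b)^2}{k-b},\qquad\frac{d\log(1+x)}{db}=\frac1{k-b},\qquad\frac{d(bh)}{db}=-\frac{(h-b)(bh-1)}{(1+b)^2}.$$
For $\lambda\in[0,1]$, we have $b\le h\le k$, so $bh$ is nonincreasing. Since $bh-1=(1-\mu^2)(1-s_*)/s_*$, it follows that $\mu$ is nondecreasing. Also, $\lambda$ increases and
$$\frac{d\log(1+x)}{d\lambda^2}\ge\theta:=\frac1{1+(1+k)^2}.\tag{S6}$$
At $b_+$, the partial derivative of $x$ in $b$ vanishes. Hence (S6) also holds for the edge $x_+$ as a function of $\lambda^2$.

Let $L_i(\lambda)=\log\{1+x(b_i)\}$, so that $L_i\ge\log(1+x_+)$. We claim that
$$L_i(\lambda_2)-L_i(\lambda_1)\ge\theta(\lambda_2^2-\lambda_1^2),\qquad0\le\lambda_1<\lambda_2\le\Lambda(\lambda_0).\tag{S7}$$
If $\mathcal S_i(\lambda_1)$ is empty, this follows from the bound for the edge.

Otherwise, start at any $b\in\mathcal S_i(\lambda_1)$ and follow its level curve. By Steps 1 and 2, the point remains in $\mathcal S_i(\lambda)$ until either $\lambda=\lambda_2$ or the curve meets the edge $b=b_+$. In the second case, continue along the edge. Inequality (S6) holds on the whole path, and the final value of $\log(1+x)$ is at most $L_i(\lambda_2)$. Letting the starting point approach $b_i$ proves (S7).

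**Step 4: Exact location of the maximizer.** We have
$$\ell(\lambda)=\max_{W'W=I_{\mathcal R}}\big[-\log\det\{I-W'C(\lambda)W\}\big].$$
W.p.a.1, $C(\lambda)$ has two bounded derivatives and its norm is uniformly below one. Hence $\ell(\lambda)+C_0\lambda^2$ is convex for some constant $C_0$.

Put $a=\min\{\bar\lambda,\Lambda(\lambda_0)\}$, and fix $\delta\in(0,a/2)$. Convexity, Theorem 2 and (S7) bound the left derivative, uniformly on $[a/2,a]$:
$$\ell'_-(\lambda)\ge\frac{\ell(\lambda)-\ell(\lambda-\delta)}\delta-C_0\delta\ge\theta(a-\delta)-C_0\delta-o_p(1).$$
For small $\delta$, this is positive w.p.a.1. Theorem 2 and (S7) also give $\max_{[0,a/2]}\ell<\ell(a)$ w.p.a.1. Thus $a$ is the unique maximizer of $\ell$ on $[0,a]$ w.p.a.1. This proves both parts of Theorem 3.

When $q=0$, every $\mathcal S_i$ is empty, so (S7) holds on $[0,1]$. Step 4 with $a=\bar\lambda$ gives $\widehat\lambda=\bar\lambda$ w.p.a.1. Theorem 1 and the delta method complete the proof of Theorem 4. ∎

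## S5 Proofs of the lemmas

### S5.1 Proof of Lemma S1

First let $q=0$. The column space of $Y$ is uniform. We may thus take $E=X(X'X)^{-1/2}$, with $X$ an $n\times m$ standard Gaussian matrix.

For small fixed $\delta_0$, at most $N/2$ eigenvalues of $U$ lie within distance $\delta_0$ of $[0,1]$. Let $X_*$ be the component of $X$ in the invariant subspace of the other eigenvalues. It is Gaussian with at least $m+N/2$ rows, and
$$\sigma_{\min}\{(U-\lambda)E\}\ge\delta_0\,\sigma_{\min}(X_*)/\|X\|.$$
The usual bounds on extreme Gaussian singular values keep the right side away from zero w.p.a.1.

The same argument applies to both Haar models after a random conjugation, because Haar eigenvalues are asymptotically equidistributed. If $q>0$, the range of $E$ lies inside the corresponding range for the noise alone, so the bound is inherited.

For the coupling, take a Haar matrix in the component of $O(n)$ that contains $U$. Its ordered eigenangles are uniformly within $O_p(n^{-0.9})$ of equally spaced points (Meckes and Meckes, 2013). Assign these angles, independently of the data, to the invariant planes of $U$. This gives an orthogonal $\widetilde U$ with $\|\widetilde U-U\|=O_p(N^{-0.9})$.

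Since the column space of $Y$ is uniform, replacing $U$ by $\widetilde U$ produces the Haar model up to a change of basis. The singular value bound makes $\Pi_\lambda$ Lipschitz in $U$, which completes the proof. ∎

### S5.2 Proof of Lemma S2

By (T2) and Lemma S1, the spectral law of $C(\lambda)$ has a limit, and $r_1^2$ converges to its right endpoint. We identify this limit.

Let $B=V'UE$ be the upper block of the frame $UE$, so that $B'B=I-D'D$. For $H=H(x)$, put
$$g=\tau(H^{-1}),\qquad p=\tau(DH^{-1}),\qquad\gamma=\tau(BH^{-1}B')=\frac1N\sum_i\frac1{\phi_i-x}.$$
Then $\widehat\psi=-1-x\gamma$. Suppose that $H^{-1}$ is bounded w.p.a.1. Under the variation in (T3),
$$\partial H=\Psi'AB+B'A'\Psi,\qquad\Psi=(1+x)D-\lambda.$$
Applying (T3) to $H^{-1}B'$ and to $DH^{-1}B'$ gives, up to $O(1/N)$ in $L^1$,
$$p+\{(1+x)p-\lambda g\}\gamma\approx0,\qquad k\gamma-(g-\gamma)-\{(1+x)(g-\gamma)-\lambda p\}\gamma\approx0.$$
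Together with $\tau(HH^{-1})=k$, these become
$$\begin{aligned}p(\gamma-\widehat\psi)&\approx\lambda g\gamma,\\ -g(\widehat\psi+\lambda^2\gamma)+\lambda\gamma p&\approx\gamma,\\(1+\lambda^2)g-2\lambda p&=k-1+\gamma-\widehat\psi.\end{aligned}\tag{S8}$$

To solve the exact system, put $a=\gamma/(\gamma-\widehat\psi)$ and $b=k-(1+k)a$. Then $1-a=(1+b)/(1+k)$ and $1-\lambda^2a=(1+h)/(1+k)$. The three equations give, in order,
$$p=\lambda ag,\qquad g(1-a)(1-\lambda^2a)=a,\qquad\widehat\psi=b-\frac{1+b}{1+h}=\psi(b).\tag{S9}$$
The relation $1/x=-\gamma/(1+\widehat\psi)$ then gives $x=x(b)$.

For $x<0$, the inverse of $H$ is bounded by (S1) and Lemma S1, so the limits satisfy the exact system. We keep the same symbols for these limits. Here $\gamma\ge0$, $\widehat\psi\le0$ and $\gamma-\widehat\psi>0$. By (S9), $a\in[0,1)$, and so $b\in(-1,k]$.

Let $x\to-\infty$, so that $\gamma\to0$. If $\widehat\psi$ did not tend to zero, we would have $b\to k$ and $\widehat\psi\to k-1>0$, which is impossible. Hence $\psi(b)\to0$, and this forces $b\to b_0$. Indeed, for $\lambda<1$ the only root of $bh=1$ in $[-1,k]$ is $b_0$, while for $\lambda=1$ we have $\psi(b)=b-1$.

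Now put $u=1/x$. The limit of $\widehat\psi/u$ is the Stieltjes transform, at $u$, of the limiting law of $1/\phi_i$. The map $b\mapsto1/x(b)$ has positive derivative on $[b_0,b_+)$. The transform therefore continues analytically, with real values, along $(-\infty,1/x_+)$. Its derivative diverges at $1/x_+$, because $x'(b_+)=0<\psi'(b_+)$. By Stieltjes inversion, the limiting law of the $\phi_i$ has right endpoint exactly $x_+$.

For $b\in\mathcal I$ and $x=x(b)$, the inverse of $H$ is now known to be uniformly bounded w.p.a.1. Also, $\widehat\psi-\psi(b)=o_p(1)$ uniformly. The random value $\widehat b$, defined from $(\gamma,\widehat\psi)$ as above, thus converges uniformly to $b$. All denominators used in (S9) stay away from zero.

The errors in (S8) therefore pass, up to constant factors, to (S9) and to $x=x(\widehat b)$. Their integrals over $\mathcal I$ are $O_p(1/N)$. Since $x'$ is bounded away from zero on $\mathcal I$, we obtain $\int_{\mathcal I}|\widehat b-b|\,db=O_p(1/N)$. The remaining assertions follow from (S9). ∎

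### S5.3 Proof of Lemma S3

Both laws are continuous in $\lambda$, so we may assume that $\eta=1-\lambda^2>0$.

**Step 1: Removing one block.** This step resembles the reduction of a Haar matrix to Verblunsky coefficients (Killip and Nenciu, 2004).

The singular values of $D$ are $m-N$ ones and those of an $N\times N$ corner $\alpha$ of a Haar matrix in $O(n)$. This corner has density proportional to $\det(I-\alpha'\alpha)^{(n-2N-1)/2}$ on $\|\alpha\|<1$. The law of $D$ is invariant under left multiplication by $O(m)$, and the $\phi_i$ are unchanged by orthogonal conjugation of $D$. We may therefore take
$$D=U_1\operatorname{diag}(\alpha,I_{m-N}),$$
with $U_1$ Haar in $O(m)$ and independent of $\alpha$.

Write $I_m=(V_1,E_1)$, where $V_1$ has $N$ columns. Let $Z$ be an orthonormal basis of the orthogonal complement of the range of $(U_1-\lambda)E_1$. Taking a Schur complement in $H(\phi)$ shows that the $\phi_i$ solve
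$$\det\{(A_1\alpha-\lambda R_1)'(A_1\alpha-\lambda R_1)-\phi(I-\alpha'\alpha)\}=0,$$
where $A_1=Z'U_1V_1$ and $R_1=Z'V_1$.

The singular values of $R_1$ have the law of those of $R$. From $Z'U_1E_1=\lambda Z'E_1$, we obtain $A_1A_1'=\eta I+\lambda^2R_1R_1'$. Condition on $U_1$. Since the law of $\alpha$ is orthogonally invariant on both sides, we may take $R_1=R$ diagonal and $A_1=(\eta+\lambda^2R^2)^{1/2}$. The eigenvalue law asserted in the lemma likewise depends only on the eigenvalues of $R$.

**Step 2: A Möbius transformation.** Put $Q=\lambda RA_1^{-1}$, so that $A_1^2=\eta(I-Q^2)^{-1}$. Define
$$\Theta=(I-Q\alpha)^{-1}(I-Q^2)^{1/2},\qquad S=(I-Q^2)^{-1/2}(\alpha-Q)\Theta.$$
Direct calculation gives
$$I-S'S=\Theta'(I-\alpha'\alpha)\Theta,\qquad I+QS=(I-Q^2)^{1/2}\Theta,\qquad dS=(I-Q^2)^{1/2}(I-\alpha Q)^{-1}(d\alpha)\Theta.$$
The eigenvalues of $S'S$ are therefore $\phi_i/(\eta+\phi_i)$. The map $\alpha\mapsto S$ is a bijection of the open unit ball, whose inverse is obtained by replacing $Q$ with $-Q$. Its Jacobian is $(\det\Theta)^{2N}$. Relative to the case $Q=0$, the density of $S$ is thus
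$$\det(I-Q^2)^{(n-1)/2}\det(I+QS)^{-(n-1)}.\tag{S10}$$

**Step 3: Comparing densities.** Let $C_\kappa$ be the zonal polynomials and $(a)_\kappa$ the generalized Pochhammer symbols (Muirhead, 1982, Chapter 7). For $\|A\|<1$ and a positive integer $j$,
$$\int_{O(N)}\det(I+AO)^{-j}\,dO=\sum_\kappa\frac{(j/2)_\kappa((j+1)/2)_\kappa}{(N/2)_\kappa\,|\kappa|!}\,C_\kappa(A'A).$$
To verify this, expand $\det(I-AO)^{-j}=\sum_\pi s_\pi(I_j)s_\pi(AO)$ in Schur polynomials. The integral of $s_\pi(AO)$ is $C_\kappa(A'A)/C_\kappa(I)$ if $\pi=2\kappa$, and zero otherwise (Macdonald, 1995, Chapter VII). If $\mathsf h$ is the product of the hook lengths of $2\kappa$, then
$$s_{2\kappa}(I_j)=4^{|\kappa|}(j/2)_\kappa((j+1)/2)_\kappa/\mathsf h,\qquad C_\kappa(I)=4^{|\kappa|}|\kappa|!\,(N/2)_\kappa/\mathsf h,$$
and the formula follows.

Average (S10) over left and right rotations of $S$, using also $\int C_\kappa(AOBO')\,dO=C_\kappa(A)C_\kappa(B)/C_\kappa(I)$. The density ratio of the eigenvalues of $S'S$ is
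$$\det(I-Q^2)^{(n-1)/2}\sum_\kappa\frac{((n-1)/2)_\kappa(n/2)_\kappa}{(N/2)_\kappa\,|\kappa|!}\,\frac{C_\kappa(Q^2)C_\kappa(S'S)}{C_\kappa(I)}.\tag{S11}$$

On the other hand, given $W_1$, the matrix $MM'/\eta$ is noncentral Wishart with $N$ degrees of freedom and noncentrality $\Upsilon=\lambda^2RW_1R/\eta$. Let $\Phi$ be the diagonal matrix of eigenvalues of $MM'(MM'+\eta W_2)^{-1}$. When $R=0$, these eigenvalues have the law of those of $\alpha'\alpha$. By Muirhead (1982, Theorem 10.4.2), their conditional density ratio is
$$e^{-\operatorname{tr}\Upsilon/2}\sum_\kappa\frac{(n/2)_\kappa}{(N/2)_\kappa\,|\kappa|!}\,\frac{C_\kappa(\Upsilon/2)C_\kappa(\Phi)}{C_\kappa(I)}.$$
The Laplace transform formula for zonal polynomials (Muirhead, 1982, Theorem 7.2.7) gives
$$\mathbb E\{e^{-\operatorname{tr}\Upsilon/2}C_\kappa(\Upsilon/2)\}=\det(I-Q^2)^{(n-1)/2}((n-1)/2)_\kappa\,C_\kappa(Q^2).$$
All terms are nonnegative, so we may integrate term by term. The result is (S11), with $\Phi$ in place of $S'S$. ∎

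### S5.4 Proof of Lemma S4

By (T2) and Lemma S1, the spectral law of $K$ has a compactly supported limit, and $\|K\|$ converges to its right endpoint.

Let $\mathcal I\subset(b_0,b_+)$ be a compact interval on which $\omega(b)$ stays strictly above this endpoint. For $b\in\mathcal I$, put
$$P=\{x(b)J-K\}^{-1},\qquad K_b=K\{\omega(b)-K\}^{-1}.$$
Since $k$ stays above one, $J^{-1}$ is bounded w.p.a.1. Lemma S2 then shows that $P$ is bounded w.p.a.1. Thus (T3) applies conditionally on $K$, for $K$ in a set of probability approaching one.

Apply it to $F^{l}PK_b(F^{u})'$. Write $\approx$ for an error whose absolute integral over $\mathcal I$ is $O_p(1/N)$. We obtain
$$\{k-x\tau(JP)\}\,\tau\{(I-J)PK_b\}\approx\tau(JPK_b).$$
Here $xJP=I+KP$, and $\tau(KP)=\widehat\psi(x(b))\approx\psi(b)$ by Lemma S2. Substitution gives $\omega(b)\tau(PK_b)\approx\tau(K_b)+\tau(KPK_b)$. Since $K_b\{\omega(b)-K\}=K$, this says
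$$\psi_K(\omega(b))=\tau(K_b)\approx\tau(KP)\approx\psi(b).\tag{S12}$$

First take $\mathcal I$ near $b_0$, where $\omega(b)$ is large. Then (S12) shows that the limits of $\psi_K$ and $\bar\psi$ agree for large $\omega$. The latter is analytic in a neighborhood of $[\omega_+,\infty)$, whereas a Stieltjes transform is singular at the right endpoint of its support. Hence, for some $\epsilon>0$, we have $\|K\|\le\omega_+-3\epsilon$ w.p.a.1. After reducing $\epsilon$, the function $\Delta=\psi_K-\bar\psi$ is analytic and bounded on $|\omega-\omega_+|\le2\epsilon$ w.p.a.1.

We can now use (S12) on every compact subinterval of $(b_0,b_+)$. For each fixed $\delta\in(0,\epsilon)$,
$$\int_{\omega_++\delta}^{\omega_++\epsilon}|\Delta(\omega)|\,d\omega=O_p(1/N).$$
The ninth derivative of $\Delta$ is bounded on this interval. The Gagliardo–Nirenberg inequality therefore gives $\sup|\Delta|=O_p(N^{-0.9})$ there.

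Finally, slit the disc $|\omega-\omega_+|<\epsilon$ along this interval. Seen from any point with $|\omega-\omega_+|\le\delta$, the slit has harmonic measure at least $1-C\sqrt{\delta/\epsilon}$, by Beurling's estimate. Choose $\delta$ so that this is at least $8/9$. Since $\log|\Delta|$ is subharmonic, we obtain $|\Delta|=O_p(N^{-0.8})$ uniformly on $|\omega-\omega_+|\le\delta$. ∎
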